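# How Much Rate Survives When Sub-Messages Are Merged?

Claude

*Autonomous unpublished manuscript*

## The Exact Exponent for Superposition Coding over Single-Hop Networks

*Abstract*—In a single-hop network with $K$ receivers, a message is customarily split into $2^{K-1}$ sub-messages. This paper determines, up to a factor polynomial in $K$, how many are needed in the worst case if the message has to keep only a fraction $\alpha$ of its rate while all other rates are preserved. For discrete memoryless networks and random superposition codes (i.i.d. codebooks, no binning, optimal decoding), the answer is $\big(1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}\big)^K$. The exponent is thus the capacity of a binary Z-channel. The upper bound is a merging procedure that applies to every such network and scheme. The lower bound holds for an explicit interference channel, even with time sharing. On that channel it also holds for Marton-type binning under the standard covering and packing conditions, provided that every codebook is counted.

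## I. INTRODUCTION

Rate splitting lets a receiver decode part of the interference and treat the rest as noise. With two receivers, the Han-Kobayashi scheme [2] uses two sub-messages per message. Farsani [1] asked how much splitting a random coding scheme requires. His answer is that $2^{K-1}$ parts suffice for $K$ receivers, one for each set of unintended receivers that may decode a part. General designs for broadcast channels likewise use exponentially many parts [3]–[5].

A designer who cannot afford that many must merge some of them. What does this cost? Consider a message whose $2^{K-1}$ parts have equal rates. If we simply discard parts, then keeping half of the rate means keeping $2^{K-2}$ of them. If instead we fuse all parts into one, every receiver has to decode it, and half of the rate again survives. But fusion is poor when some receiver originally decoded very little. It is therefore not clear what can be guaranteed for an arbitrary scheme.

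Earlier work on few sub-messages concerns particular channels or decoders. Li, Yang and Shamai [6] give a channel-dependent algorithm that eliminates streams in the Gaussian multi-antenna broadcast channel at a bounded loss in sum rate. Zhao et al. [7] limit the number of messages in two-user interference channels under successive decoding. Bandemer, El Gamal and Kim [8] find the rate region of a given superposition ensemble under optimal decoding, and their characterization is our starting point. To our knowledge, the worst-case tradeoff between the number of parts and the retained rate has not been determined.

For $0<\alpha\le1$, define (with $0^0=1$)

$$\gamma(\alpha)\triangleq\alpha(1-\alpha)^{(1-\alpha)/\alpha},\qquad Z(\alpha)\triangleq\log\big(1+\gamma(\alpha)\big)=\max_{0\le q\le1}\big[h(\alpha q)-q\,h(\alpha)\big].\tag{1}$$

This is the capacity of the binary Z-channel in which a one survives with probability $\alpha$ [9]. The maximum is attained at $\alpha q=p^*\triangleq\gamma/(1+\gamma)$. We prove the following for discrete memoryless networks.

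✓ In every superposition scheme, the parts of any message can be merged into $2^{KZ(\alpha)+O(\log K)}$ parts. The message keeps a fraction $\alpha$ of its rate, and no other message loses anything.

✓ Some interference channel requires $2^{KZ(\alpha)-O(\log K)}$ parts for this task, even with optimal decoding and time sharing. For fixed $\alpha$, the exponent is unchanged if the other users may lose a vanishing fraction of their rates.

✓ On the same channel, Marton-type binning with its standard rate conditions needs that many codebooks as well.

Up to polynomial factors, half of the rate thus costs $(5/4)^K$ parts, and 90 percent costs about $1.70^K$.

Logarithms are to base 2, $h$ is the binary entropy function, and $[K]=\{1,\dots,K\}$. For numbers $r_a$ we write $r(E)=\sum_{a\in E}r_a$. Implied constants are absolute. Standard notions follow [10].

## II. MAIN RESULTS

Consider a memoryless single-hop network with finite alphabets and $K\ge2$ receivers. There are finitely many independent messages $M_i$. Each is known to some transmitters and demanded by at least one receiver. A *superposition scheme* consists of the following.

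- Each $M_i$ is split into finitely many independent parts $a\in\mathcal A_i$. Part $a$ has rate $r_a\ge 0$ and takes $\lceil2^{nr_a}\rceil$ values, and $R_i=r(\mathcal A_i)$.
- There are finitely many independent finite random variables $U_\ell$, called *layers*. Each has an *index set* $I_\ell$ of parts. For every value of the parts in $I_\ell$, an independent codeword is drawn i.i.d. according to $P_{U_\ell}$.
- Each transmitter sends a symbol-by-symbol function of the layers indexed only by parts that it knows.

Let $U(B)$ denote the layers with $I_\ell\subseteq B$, so that $U(\emptyset)$ is the time-sharing variable. A satellite codeword is a function of its cloud centers and of an independent layer. Hence both variants of superposition coding in [11] are included, on any directed acyclic graph.

Call a scheme *admissible* if each receiver $j$ has a set $\mathcal D_j$ of parts, containing all parts that it demands, such that

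$$r(E)\le I\big(U(\mathcal D_j);Y_j\,\big|\,U(\mathcal D_j\setminus E)\big)\qquad\text{for all }E\subseteq\mathcal D_j.\tag{2}$$

For schemes with one layer per part, the next lemma is the theorem of [8]. We include a proof for general index sets.

***Lemma 1)*** *If the ensemble-average error probability under optimal decoding tends to zero, then the scheme is admissible. Conversely, an admissible scheme has vanishing error probability once its rates are multiplied by any constant less than one.*

*Proof of Lemma 1)* The second claim is the packing lemma [10]. Receiver $j$ decodes $\mathcal D_j$ by joint typicality, and (2) controls the event that exactly the parts in $E$ are wrong.

For the first claim, fix a receiver with output $Y$ and set $T$ of demanded parts. Let $\mathcal C$ be the codebook and put $g(B)=r(B)+H(Y|U(B))$. For every $B$,

$$H(Y^n|\mathcal C)\le H(M_B)+H(Y^n|M_B,\mathcal C)\le ng(B)+o(n).$$

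Next, $P(Y^n|M_T,\mathcal C)$ is the average likelihood of the message tuples that agree with the sent one on $T$. Condition on the sent messages, the sent codewords and $Y^n$. If a tuple agrees with the sent one exactly on $B$, its codewords outside $U(B)$ are fresh. Its likelihood therefore has conditional mean $P^n_{Y|U(B)}(Y^n|U(B)^n)$. Such tuples form a fraction at most $2^{-nr(B\setminus T)}$. Jensen's inequality and the law of large numbers give

$$H(Y^n|M_T,\mathcal C)\ge-\mathbb E\log\sum_{B\supseteq T}2^{-nr(B\setminus T)}P^n_{Y|U(B)}\big(Y^n|U(B)^n\big)=n\Big[\min_{B\supseteq T}g(B)-r(T)\Big]-o(n).$$

By Fano's inequality, $nr(T)\le H(Y^n|\mathcal C)-H(Y^n|M_T,\mathcal C)+o(n)$. Hence some global minimizer $\mathcal D$ of $g$ contains $T$. The inequalities $g(\mathcal D)\le g(\mathcal D\setminus E)$ are exactly (2). ∎

We shall use one consequence of the independence of the layers. Let $F\subseteq L$ and $F'\subseteq L'$ be sets of layers with $F\subseteq F'$ and $L\subseteq L'$. Then, for any random variable $W$,

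$$I(U_F;W|U_{L\setminus F})\le I(U_F;W|U_{L'\setminus F})\le I(U_{F'};W|U_{L'\setminus F'}).\tag{3}$$

***Theorem 1)*** *Consider an admissible scheme and a message $M_i$. Let $0<\alpha<1$ and $0<\varepsilon\le1$. There is an admissible scheme in which $M_i$ has rate $\alpha(1+\varepsilon)^{-3}R_i$ and at most*

$$m=\big\lceil12K^2\varepsilon^{-4}\,2^{KZ(\alpha)}\big\rceil$$

*parts, while the parts and rates of all other messages are unchanged. The same holds with rate $R_i$ and at most $2^{K-1}$ parts.*

The last sentence is the bound stated in [1]. The theorem can be applied to all messages in turn, with a different $\alpha$ for each.

*Proof of Theorem 1)* For $e\in\mathcal A_i$, let $S(e)=\{j:e\in\mathcal D_j\}$. Assume $R_i>0$; otherwise Step 1 applies with no new parts. Let $\mu(S)$ be the fraction of $R_i$ carried by the parts with $S(e)=S$. In this proof, $S$ ranges over the support of $\mu$.

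*Step 1: A sufficient condition for merging.* Suppose that nonempty sets $D_a\subseteq[K]$ and shares $\rho_a>0$ satisfy the Hall-type condition

$$\rho(A)\le\mu\{S:\ j\in S\subseteq D_a\text{ for some }a\in A\}\quad\text{for all }j\text{ and all }A\subseteq\{a:j\in D_a\}.\tag{4}$$

Replace the parts of $M_i$ by new parts $a$ of rates $\rho_aR_i$. Keep the layers and the transmitter maps. In every index set, replace each old part $e$ by all new parts $a$ with $D_a\supseteq S(e)$. Let $\mathcal D_j'$ consist of $\mathcal D_j\setminus\mathcal A_i$ and the new parts with $j\in D_a$. By (4), each $D_a$ contains some $S$, and hence contains every receiver that demands $M_i$.

Take $E'\subseteq\mathcal D'_j$. Form $E\subseteq\mathcal D_j$ by replacing the new parts in $E'$ with all old parts $e$ such that $j\in S(e)\subseteq D_a$ for some new $a\in E'$. By (4), the rate of $E'$ is at most $r(E)$.

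If the old index set of a layer lies in $\mathcal D_j$, its new index set lies in $\mathcal D'_j$. If the old one also meets $E$, the new one meets $E'$. By (3), the right side of (2) for $E'$ in the new scheme is at least that for $E$ in the old scheme. So the new scheme is admissible.

Taking the $D_a$ to be the support of $\mu$, with $\rho_a=\mu(D_a)$, proves the last sentence of the theorem. It remains to satisfy (4) with $m$ sets and total share $\alpha(1+\varepsilon)^{-3}$.

*Step 2: Reduction to prices.* Put

$$\beta=2^{KZ(\alpha)},\qquad w=1+\varepsilon,\qquad c=w^2/\alpha,\qquad\Gamma=4K\beta/\varepsilon^2.$$

For $j\in D$, a *route* for $(D,j)$ is a probability distribution $f$ on $\{S:j\in S\subseteq D\}$ with $f\le\Gamma\mu$. A *package* is a nonempty set $D$ together with a route $f_j$ for each $j\in D$. Its *load* on a pair $(S,j)$ with $j\in S$ is $f_j(S)/\mu(S)\in[0,\Gamma]$, or zero if $j\notin D$.

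Given prices $y_{S,j}\ge0$, write $y(S)=\sum_{j\in S}y_{S,j}$. A route for $(D,j)$ costs $\sum_Sf(S)y_{S,j}$, and a package costs the sum over its routes. Steps 3–5 prove the following claim.

*Claim: If $\sum_S\mu(S)y(S)=1$, then some package costs less than $c$.*

Assume the claim. The cost of a package is its average load under the probability weights $\mu(S)y_{S,j}$. By the minimax theorem, there is a random package whose expected load on every pair is at most $c$.

We sparsify it by sampling, as in [12]. Draw $m$ independent copies $(D_a,(f_{a,j})_j)$. By the Chernoff bound, the total load on a given pair exceeds $wcm$ with probability at most $\exp(-\varepsilon^2cm/(3\Gamma))\le e^{-K}$. There are at most $K2^{K-1}<e^K$ pairs, so in some outcome no total load exceeds $wcm$.

Set $\rho_a=1/(wcm)$. Then $\sum_{a:\,j\in D_a}\rho_af_{a,j}(S)\le\mu(S)$ for every pair. Summing over the sets $S$ on the right side of (4) proves (4). The total share is $1/(wc)=\alpha w^{-3}$, as required.

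*Step 3: An exponential moment bound.* Let $\lambda_j(D)$ be the least cost of a route for $(D,j)$, or $\infty$ if there is none. It is nonincreasing in $D$. Given *bids* $x\in[0,\infty)^K$, call $D$ *affordable* if $x_j\ge\lambda_j(D)$ for all $j\in D$. Unions of affordable sets are affordable, so there is a largest one, $D^*$. This is the allocation rule of Moulin's cost-sharing mechanism [13], [14].

Let the bids be independent and exponential with mean $1/t$. We show that

$$\mathbb E\exp\Big(\alpha t\sum_{j\in D^*}\lambda_j(D^*)\Big)\le\beta.\tag{5}$$

Put $g_j=e^{\alpha t\lambda_j(D^*)}-1$ for $j\in D^*$, and $g_j=0$ otherwise. The left side of (5) equals $\sum_{T\subseteq[K]}\mathbb E\prod_{j\in T}g_j$.

Fix $T$. Let $D_T$ be the largest $D\supseteq T$ with $x_j\ge\lambda_j(D)$ for all $j\in D\setminus T$. It exists because these sets include $T$ and are closed under unions. It depends only on the bids outside $T$.

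If $T\subseteq D^*$, then $D^*\subseteq D_T$, so $x_j\ge\lambda_j(D^*)\ge\lambda_j(D_T)$ for all $j\in T$. Conversely, if $x_j\ge\lambda_j(D_T)$ for all $j\in T$, then $D_T$ is affordable, and so $T\subseteq D^*=D_T$. Therefore

$$\mathbb E\Big[\prod_{j\in T}g_j\,\Big|\,(x_j)_{j\notin T}\Big]=\prod_{j\in T}\big(z_j^{1-\alpha}-z_j\big),\qquad z_j=e^{-t\lambda_j(D_T)}\in[0,1].$$

The maximum of $z^{1-\alpha}-z$ on $[0,1]$ is $\gamma(\alpha)$, attained at $z=(1-\alpha)^{1/\alpha}$. Summing over $T$ gives at most $(1+\gamma(\alpha))^K=\beta$. This proves (5).

*Step 4: From accepted sets to an affordable set.* Say that $S$ is *accepted* if $y_{S,j}\le x_j$ for all $j\in S$. We show that $D^*\ne\emptyset$ whenever the accepted sets have $\mu$-mass at least $\theta\triangleq K/\Gamma=\varepsilon^2/(4\beta)$.

Start with the accepted sets. As long as there is a $j$ such that the remaining sets containing $j$ have mass in $(0,1/\Gamma)$, delete those sets. Each $j$ is used at most once, so less than $\theta$ is deleted and some sets remain. Let $D$ be their union. For $j\in D$, condition $\mu$ on the remaining sets that contain $j$. This is a route of cost at most $x_j$, so $D$ is affordable.

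*Step 5: Proof of the claim.* Suppose that every package costs at least $c$. Then $\sum_{j\in D}\lambda_j(D)\ge c$ for every nonempty $D$.

Take $K$ independent unit-intensity Poisson processes on $[0,\infty)^2$. Let $x_j(t)$ be the least second coordinate among the points of process $j$ with first coordinate at most $t$. These bids decrease from $\infty$, and at time $t>0$ they are independent and exponential with mean $1/t$.

Let $\tau$ be the first time at which the accepted mass is below $\theta$. By Step 4, (5) and Markov's inequality,

$$\Pr(\tau>t)\le\beta e^{-\alpha ct}=\beta e^{-w^2t},\qquad\text{and so}\qquad\mathbb Ee^{w\tau}\le1+\beta/\varepsilon.\tag{6}$$

A set $S$ that is accepted at time $t$ is still accepted at time $t'>t$ with conditional probability $e^{-(t'-t)y(S)}$. Hence

$$\Phi_t=\sum_{S:\,y(S)\le w}\mu(S)\,e^{ty(S)}\,\mathbf 1\{S\text{ is accepted at time }t\}$$

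is a right-continuous martingale, bounded on bounded intervals. Markov's inequality gives $\Phi_0\ge1-1/w\ge\varepsilon/2$. Also $\Phi_\tau\le\theta e^{w\tau}$ and $\Phi_t\le e^{wt}$. Optional stopping at $\min(\tau,t)$ yields

$$\varepsilon/2\le\theta\,\mathbb Ee^{w\tau}+e^{wt}\Pr(\tau>t).$$

Let $t\to\infty$ and use (6). We obtain $\varepsilon/2\le\varepsilon^2/(4\beta)+\varepsilon/4$, which is false because $\beta>1\ge\varepsilon$. This proves the claim and the theorem. ∎

**Remark 1:** *The number of codebooks can be reduced along with the number of parts, at an arbitrarily small loss in the rates.* By continuity, we may assume that all layer probabilities are multiples of some $1/q$. Give each part $a$ a single variable $V_a=(V_{a,\ell})_\ell$ with independent entries uniform on $\mathbb Z_q$. For $I_\ell\ne\emptyset$, realize $U_\ell$ as a function of $\sum_{a\in I_\ell}V_{a,\ell}$. Given $V_B$ and $U(\emptyset)$, the layers $U(B)$ are determined and the others keep their joint law. Thus (2) is unchanged, and the scheme has one independent codebook per part.

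Is $Z(\alpha)$ only an artifact of this proof? A receiver that decoded a fraction $p$ of the old rate has room for a fraction $p/\alpha$ of the new rate. So old receiver sets of size $pK$ have to be covered by new sets of size about $pK/\alpha$. Covering all of them takes about $2^{K[h(p)-(p/\alpha)h(\alpha)]}$ sets, and maximizing over $p$ gives (1). We now construct a channel that forces such a covering on every scheme.

Let $k=K-1$, let $1\le s\le k/2$ be an integer, and put $p=s/k$. Let $\mathcal S$ be the family of $s$-subsets of $\{2,\dots,K\}$, and let $0<\delta\le1$. The $K$-user interference channel $\mathcal N(K,s,\delta)$ is defined as follows, with all random choices independent.

- Transmitter 1 sends bits $(W_S)_{S\in\mathcal S}$. Each transmitter $j\ge2$ sends one bit $X_j$.
- Receiver 1 observes $(S,W_S)$, where $S$ is uniform on $\mathcal S$.
- Receiver $j\ge2$ observes $(T_j,\xi_j,W_{T_j}\oplus\xi_jX_j)$. Here $T_j$ is uniform among the sets of $\mathcal S$ that contain $j$, and $\xi_j$ is Bernoulli$(1-p)$.
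- Each observation is erased with probability $1-\delta$.

Every code has $R_1\le\delta$ and $R_j\le\delta(1-p)$. An admissible scheme meets all these bounds at once. Let each $W_S$ be a uniform layer with its own part of rate $\delta/|\mathcal S|$. Let each $X_j$ be a uniform layer indexed by $M_j$, of rate $\delta(1-p)$. Receiver 1 then satisfies (2) with equality.

Receiver $j$ decodes $M_j$ and the parts with $S\ni j$. A fraction $x$ of those parts has rate $\delta px$. The right side of (2) is $\delta x$ if $E$ does not contain $M_j$, and $\delta(1-p+px)$ if it does. So (2) holds.

***Theorem 2)*** *Let $s\le d\le k$ and $t\ge1$ be integers. Let $\nu(d,t)$ be the fraction of $\mathcal S$ with fewer than $t$ elements outside a fixed $d$-subset of $\{2,\dots,K\}$. Every admissible scheme for $\mathcal N(K,s,\delta)$ in which $M_1$ has at most $m$ parts satisfies*

$$\frac{R_1}{\delta}\le m\,\nu(d,t)+\frac{s+\Delta}{d+1}+\frac{\Delta}{t},\qquad\Delta\triangleq\sum_{j\ge2}\Big(1-p-\frac{R_j}{\delta}\Big).\tag{7}$$

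*Since (7) is linear in the rates, it also holds on the closed convex hull of these rate vectors.*

*Proof of Theorem 2)* For $j\ge2$, put $B_j=\mathcal D_j\cap\mathcal A_1$, and let $e_j$ be the average of $H(W_S|U(B_j))$ over the sets $S\ni j$. Apply (2) with $E=\mathcal D_j$ and with $E=\mathcal A_j$ to obtain

$$r(B_j)\le\delta-R_j,\qquad R_j\le\delta(1-p)(1-e_j).\tag{8}$$

For the second bound, note that outputs with $\xi_j=0$ contribute nothing. When $\xi_j=1$, the output bit has average conditional entropy $e_j$ given $U(\mathcal D_j)$. Since $p\le1-p$, it follows that $p\sum_je_j\le\Delta$.

For $a\in\mathcal A_1$, let $D_a=\{j\ge2:a\in B_j\}$. Let $G$ be the set of parts with $|D_a|\le d$, and let $P=\mathcal A_1\setminus G$. By (8),

$$(d+1)\,r(P)\le\sum_{j\ge2}r(B_j)\le\delta(s+\Delta).\tag{9}$$

Number the parts of $M_1$ with those of $P$ first, and put $J_a(S)=I\big(W_S;U([a])\,\big|\,U([a-1])\big)$. Layers outside $U(\mathcal A_1)$ are independent of $(U(\mathcal A_1),Y_1)$. So (2) at receiver 1 gives

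$$r(G)\le\delta\,\mathbb E_S\sum_{a\in G}J_a(S).$$

For $a\notin B_j$, (3) gives $J_a(S)\le I\big(W_S;U(B_j\cup[a])\,\big|\,U(B_j\cup[a-1])\big)$. By the chain rule,

$$\sum_{a\notin B_j}J_a(S)\le H(W_S|U(B_j)).\tag{10}$$

Call $S$ *covered* if $|S\setminus D_a|<t$ for some $a\in G$. At most a fraction $m\nu(d,t)$ of $\mathcal S$ is covered, and for these sets we use $\sum_aJ_a(S)\le1$. If $S$ is not covered, each $a\in G$ lies outside $B_j$ for at least $t$ indices $j\in S$. Therefore

$$\mathbb E_S\sum_{a\in G}J_a(S)\le m\,\nu(d,t)+\frac1t\,\mathbb E_S\sum_{j\in S}\sum_{a\notin B_j}J_a(S).\tag{11}$$

By (10), the last term is at most $(p/t)\sum_je_j\le\Delta/t$. Together with (9) and $R_1=r(P)+r(G)$, this proves (7). ∎

Define $m(K,\alpha)$ as the least $m$ with the following property. Take any $K$-receiver network, the rate vector of any admissible scheme, and any message $M_i$, and multiply $R_i$ by $\alpha$. The resulting vector must lie in the closed convex hull of the rate vectors of admissible schemes in which $M_i$ has at most $m$ parts.

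**Corollary:** *There is an absolute constant $C$ such that, for all $K\ge2$ and $0<\alpha\le1$,*

$$\big|\log m(K,\alpha)-KZ(\alpha)\big|\le C\log K.$$

*Proof of Corollary)* Since $1\le m(K,\alpha)\le2^{K-1}$, we may assume that $K$ is large. We use $|h(x)-h(x')|\le h(|x-x'|)$ for $|x-x'|\le1/2$. By (1), this gives $|Z(x)-Z(x')|\le2h(|x-x'|)$ in the same range.

For the upper bound, let $\varepsilon=1/K$ and $\alpha'=\alpha(1+\varepsilon)^3\le\alpha+7/K$. If $\alpha'<1$, apply Theorem 1 with $\alpha'$. Otherwise use $2^{K-1}$ parts and $Z(1)=1$. In both cases the claim follows from $Kh(7/K)=O(\log K)$.

For the lower bound, note that $p^*\le\min(\alpha,1/2)$ and $Z(\alpha)=-\log(1-p^*)$. If $p^*k<1$, then $KZ(\alpha)=O(1)$ and there is nothing to prove. Otherwise take $s=\lfloor p^*k\rfloor$, $d=\lceil s/\alpha\rceil\le k$ and $t=1$. At $R_1=\alpha\delta$ and $\Delta=0$, (7) gives

$$m\binom ds\Big/\binom ks\ \ge\ \alpha-\frac{s}{d+1}\ \ge\ \frac{\alpha}{d+1}\ \ge\ \frac1{K^2}.$$

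Hence $\log m\ge kh(s/k)-dh(s/d)-3\log K$. We have $|s/k-p^*|\le1/k$, $|s/d-\alpha|\le1/d$ and $d\le p^*k/\alpha+1$. It follows that

$$\log m\ge k\big[h(p^*)-(p^*/\alpha)h(\alpha)\big]-O(\log K)=KZ(\alpha)-O(\log K).\qquad∎$$

Since $Z(\alpha)\sim\alpha/(e\ln2)$ as $\alpha\to0$, the fraction of rate guaranteed by $m$ parts is $(e+o(1))(\ln m)/K$ whenever $\log K\ll\log m\ll K$.

**Remark 2:** *For fixed $\alpha$, the bound $\log m\ge KZ(\alpha)-o(K)$ persists if every other user may lose a fraction $\eta=\eta_K\to0$ of its rate.* Indeed, we then have $\Delta\le\eta k$. Keep $s=\lfloor p^*k\rfloor$ and put

$$\kappa=\sqrt\eta+k^{-1/2},\qquad t=\lceil\kappa k\rceil,\qquad d=\Big\lceil\frac{s+\eta k}{\alpha-2\kappa}\Big\rceil.$$

Since $p^*<\alpha$, we have $d+t\le k$ for large $K$. Now (7) gives $m\nu(d,t)\ge\kappa$, while

$$\nu(d,t)\le\binom kt\binom{d+t}s\Big/\binom ks=2^{-KZ(\alpha)+o(K)}.$$

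## III. EXTENSION TO SCHEMES WITH BINNING

The design in [1] also uses Marton-type binning [15], and some of its codebooks carry no sub-message of their own. Such codebooks can replace sub-messages: Muramatsu [16] attains the Han-Kobayashi region with the common parts set to rate zero. With binning, one should therefore count codebooks. We show that binning does not lower the exponent of this count.

In a *binning scheme* for an interference channel, user $i$ has a finite ordered set $\mathcal A_i$ of codebooks. Codebook $a$ has a finite random variable $V_a$, a message rate $r_a\ge0$ and a bin rate $b_a\ge0$. Its cloud centers form a set $C(a)$ of earlier codebooks of the same user. Again $R_i=r(\mathcal A_i)$. Given a time-sharing variable $Q$, the tuples $(V_{\mathcal A_i},X_i)$ are independent across users and otherwise arbitrary.

A set of codebooks is *closed* if it contains the cloud centers of its members. Receiver $j$ searches a closed set $\mathcal D_j$ that contains every $a\in\mathcal A_j$ with $r_a>0$. Put $\sigma_a=H(V_a|V_{C(a)},Q)-r_a-b_a$. The standard covering and packing conditions, of the type used in [1, Th. 1] and [4], can be written as

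$$r(P)+\sigma(P)\le H(V_P|Q)\quad\text{for every closed }P,\tag{12}$$

$$\sigma(E)\ge H(V_E|V_{\mathcal D_j\setminus E},Y_j,Q)\quad\text{if }E\subseteq\mathcal D_j,\ \mathcal D_j\setminus E\text{ is closed, and }r(E\cap\mathcal A_j)>0.\tag{13}$$

The next theorem concerns these conditions. It does not analyze optimal decoding of binned ensembles.

***Theorem 3)*** *Let $\delta\le1/K$. Every binning scheme for $\mathcal N(K,s,\delta)$ that satisfies (12) and (13), and has at most $m$ codebooks at transmitter 1, satisfies (7).*

*Proof of Theorem 3)* All information quantities below are conditioned on $Q$. If $R_j=0$, we may take $\mathcal D_j=\emptyset$. Define $B_j$ and $D_a$ as before. A cloud center $a'$ of $a$ has $D_{a'}\supseteq D_a$. We can therefore number $\mathcal A_1$ by nonincreasing $|D_a|$ so that every initial segment is closed. With $a$ ranging over $\mathcal A_1$, put

$$\phi_a=H(V_a|V_{<a})-\sigma_a,\qquad J_a(S)=I(W_S;V_a|V_{<a}),\qquad\pi_j=\sum_{a\notin B_j}I(V_{B_j};V_a|V_{<a}).$$

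Let $e_j$ be the average of $H(W_S|V_{B_j})$ over $S\ni j$. By (12), every initial segment $P$ has $\phi(P)\ge r(P)\ge0$. The counterpart of (8) is

$$\phi(B_j)+\pi_j=H(V_{B_j})-\sigma(B_j)\le\delta-R_j,\qquad R_j\le\delta(1-p)(1-e_j).\tag{14}$$

The equality is the chain rule, and both inequalities are trivial if $R_j=0$. Suppose $R_j>0$.

For the first inequality, (13) with $E=\mathcal D_j$ gives $\sigma(\mathcal D_j)\ge H(V_{\mathcal D_j})-\delta$. Combine this with (12) for $\mathcal D_j\setminus B_j$ and the independence of the users.

For the second, apply (12) and (13) to $E=\mathcal D_j\cap\mathcal A_j$. This gives $R_j\le I(V_E;Y_j|V_{\mathcal D_j\setminus E})$. Outputs with $\xi_j=0$ contribute nothing, and $H(W_S\oplus X_j|V_{\mathcal D_j})\ge H(W_S|V_{B_j})$. This proves (14).

The sets $P_u=\{a:|D_a|\ge u\}$ are initial segments, and $\sum_{u\ge1}\phi(P_u)=\sum_j\phi(B_j)$. All terms on the left are nonnegative. Hence, for some $u\le d+1$, the set $P=P_u$ satisfies

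$$(d+1)\,\phi(P)\le\delta(s+\Delta)-\sum_j\pi_j.\tag{15}$$

Let $G=\mathcal A_1\setminus P$, so that $|D_a|\le d$ on $G$, and let $E=G\cap\mathcal D_1$. If $r(E)=0$, then $R_1=r(P)\le\phi(P)$. Otherwise, (12) for $P\cup E$ and (13) for $E$ give $R_1\le\phi(P)+I(V_E;Y_1|V_P)$. Here we used that the other users are independent of $(V_{\mathcal A_1},Y_1)$. In both cases,

$$R_1\le\phi(P)+I(V_G;Y_1|V_P)=\phi(P)+\delta\,\mathbb E_S\sum_{a\in G}J_a(S).\tag{16}$$

Finally, $J_a(S)\le I(V_{B_j};V_a|V_{<a})+I(W_S;V_a|V_{<a},V_{B_j})$. So (10) is replaced by

$$\sum_{a\notin B_j}J_a(S)\le\pi_j+H(W_S|V_{B_j}).$$

Inequality (11) holds as before. Combining it with (14)–(16) gives

$$R_1\le\delta\Big[m\,\nu(d,t)+\frac{s+\Delta}{d+1}+\frac\Delta t\Big]+\Big(\frac{\delta p}{t}-\frac1{d+1}\Big)\sum_j\pi_j.$$

The last term is nonpositive because $\delta\le1/K\le1/(d+1)$. ∎

The lower bounds in the Corollary and in Remark 2 used only (7). They therefore hold for the number of codebooks in these binning schemes as well.

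## CONCLUSION

For superposition coding over discrete memoryless single-hop networks, keeping a fraction $\alpha$ of one rate and all of the others takes $2^{KZ(\alpha)+O(\log K)}$ sub-messages in the worst case. The count $2^{K-1}$ of [1] corresponds to the endpoint $\alpha=1$, and every fixed loss lowers the exponent strictly. Standard binning does not improve the exponent on the extremal channel.

The polynomial factor in Theorem 1 has not been optimized, so the gain over $2^{K-1}$ appears only for large $K$. If all messages may be scaled by $\alpha$ at once, Theorem 1 still applies, but we have not proved a matching lower bound for that problem.
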